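\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\ddiv}{\operatorname{div}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\RT}{\mathbf{RT}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Local flux reconstruction on Cartesian meshes\\ without the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that vertex patch problems weighted by the hat functions give guaranteed and locally efficient error bounds with constants independent of the dimension $d$, although every element of a Cartesian mesh lies in $2^d$ patches.
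For Galerkin solutions of $-\Delta u+\kappa^2u=f$ with constant $\kappa$, cubic elements and exactly solved local problems, the index of effectivity lies between $1$ and $2.09$ in every dimension.
Dimension-independent bounds persist for quasi-uniform meshes, polynomial potentials of bounded degree, a class of Gibbs weights and, with a separate algebraic term, inexact solutions.
For constant coefficients and piecewise polynomial data of degree $p$, local Raviart--Thomas fluxes of degree $q\ge 2p$ lose at most a further factor $C(1+(p\sqrt d+\sqrt{\kappa h})/q)$. No Raviart--Thomas flux can improve the order $\sqrt d/q$ in general.
For such data in the Tensor Train format, with fixed ranks, degree and grid size, the bound costs $\mathcal O(d\log(dq))$ operations after a univariate precomputation.
In contrast, the usual unweighted equilibration overestimates the error exponentially in $d$ on certain quasi-uniform meshes.
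\end{abstract}

\section{Introduction}

We consider the reaction-diffusion problem
\begin{equation}\label{eq:pde}
-\ddiv(\rho\nabla u)+\rho\kappa^2u=\rho f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
in a box $\Omega\subset\R^d$ of possibly large dimension. Here $f\in L^2(\Omega)$, $0\le\kappa\in L^\infty(\Omega)$, and $\rho\in C^2(\overline\Omega)$ is positive. The main case is $\rho=1$. General weights describe reversible diffusions with the Gibbs density $\rho$.

Dolgov and Vejchodsk\'y \cite{DV} derived a guaranteed error bound for Tensor Train (TT) \cite{Os} approximations of \eqref{eq:pde} with $\rho=1$. It needs a flux, which they obtain from a global Raviart--Thomas problem. In their experiments the cost of this problem grows like $d^4$ or $d^5$, and the index of effectivity for the Henon--Heiles potential deteriorates with $d$. They leave the local efficiency of their indicators open, and they ask how to carry local flux reconstructions over to high dimensions.

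For fixed $d$, local reconstructions are well understood, see \cite{DM,BS,BPS,EV} for diffusion and \cite{AV,SV} for reaction-diffusion problems. The same holds for the localization of dual norms \cite{BMV}. The efficiency proofs count the patches containing a given element, and on a Cartesian mesh there are $2^d$ of them. We show that the resulting exponential loss really occurs for the usual construction, and that a weight in the local problems removes it. The results are the following.

\begin{enumerate}
\item Patch problems weighted by the hat functions are locally efficient with an explicit constant in which $d$ does not appear (Theorem~\ref{th:main} and Corollary~\ref{co:const}). For $\rho=1$, constant $\kappa$ and cubic elements, this constant is below $2.09$. On quasi-uniform meshes it stays bounded if $\kappa^2$ is any nonnegative polynomial of bounded degree and the mesh resolves the individual partial derivatives and the Hessian of $\log\rho$. This allows $\rho$ to vary by a factor $e^{cd}$ inside one element.
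\item For $\rho=1$, constant local reaction coefficients and piecewise polynomial data of degree $p$, the patch problems can be discretized by Raviart--Thomas fields of degree $q\ge2p$. The loss is at most $C(1+(p\sqrt d+\sqrt{\kappa h})/q)$ (Theorem~\ref{th:rt}). For TT data and a common local reaction coefficient, all patch problems are evaluated together at a cost almost linear in $d$ (Theorem~\ref{th:tt}).
\item For a Poisson problem on uniform meshes, every Raviart--Thomas flux of degree $q$ has an index of effectivity of at least $\sqrt d/(3q+6)$ (Theorem~\ref{th:sqrt}). This includes the global flux of \cite{DV}. On certain quasi-uniform meshes, the index of the usual patchwise equilibration grows exponentially (Theorem~\ref{th:exp}).
\end{enumerate}

The weighted patch problems themselves are due to Carstensen and Funken \cite{CF}, see also Morin, Nochetto and Siebert \cite{MNS}. To our knowledge, no efficiency bound independent of $d$ was known for them or for another guaranteed patchwise estimator. Jiang, Park and Xu \cite{JPX} recently bounded related finite element constants on simplicial meshes by polynomials in $d$. Exponential sums \cite{Gr,BD,DDGS} give dimension-robust control of the global residual norm for operators spectrally equivalent to Kronecker sums, but they do not localize the error. We borrow them in Section~\ref{se:tt}.

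Section~\ref{se:bound} defines the estimator and proves the two-sided bound. Section~\ref{se:flux} constructs the discrete fluxes, and Section~\ref{se:tt} evaluates them in the TT format. Section~\ref{se:ex} contains the two negative results, and Section~\ref{se:concl} lists what remains open.

\section{Guaranteed and locally efficient error bound}\label{se:bound}

The mesh is a product of $d$ univariate grids, each with at least two and at most $n$ intervals. The longest of all these intervals has length $h$ and the shortest has length $h/\gamma$. We set
\[
\Lambda=h\max_s\|\partial_s\log\rho\|_{L^\infty(\Omega)}.
\]
For a vertex $a$, let $\psi_a(x)=\prod_s\psi_a^{(s)}(x_s)$ be its multilinear hat function, and let the box $\omega_a$ be its support. The hat functions of the interior vertices span $V_1\subset H^1_0(\Omega)$. The energy norm is given by $\tn{v}_D^2=\int_D\rho(|\nabla v|^2+\kappa^2v^2)$, and we omit $D=\Omega$.

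For any $u_h\in H^1_0(\Omega)$ we put $r=f-\kappa^2u_h$ and
\[
R(v)=\int_\Omega\rho\,(rv-\nabla u_h\cdot\nabla v),\qquad
\varepsilon=\sup_{0\ne v\in V_1}\frac{R(v)}{\tn v}\le\tn{u-u_h}.
\]
The \emph{algebraic term} $\varepsilon$ vanishes for the Galerkin solution in any space containing $V_1$. If $u_h\in V_1$, it is the distance from $u_h$ to the Galerkin solution in $V_1$, so it collects the errors of the solver and of the tensor truncation.

On each patch we choose a local reaction coefficient $\kappa_a\in L^\infty(\omega_a)$ such that, for some $M\ge0$,
\begin{equation}\label{eq:K}
0\le\kappa_a\le\kappa,\qquad \kappa^2\le(1+M)\kappa_a^2+Mh^{-2}\quad\text{in }\omega_a.
\end{equation}
For example, $\kappa_a=\kappa$ gives $M=0$, and $\kappa_a=0$ gives $M=h^2\|\kappa\|_{L^\infty}^2$. We define
\[
(v,w)_a=\int_{\omega_a}\psi_a\rho\,vw,\qquad \|v\|_a^2=(v,v)_a,\qquad
\tn v_a^2=\|\nabla v\|_a^2+\|\kappa_av\|_a^2 .
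\]
Let $H_a$ consist of those $v\in H^1(\omega_a)$ that vanish on the faces of $\partial\omega_a$ containing $a$. For an interior vertex there are no such faces. Note that $\psi_av\in H^1_0(\Omega)$ for $v\in H_a$.

For a boundary vertex we set $m_av=0$. For an interior vertex we set $m_av=(\kappa_a^2,v)_a/(\kappa_a^2,1)_a$, or $m_av=(1,v)_a/(1,1)_a$ if $\kappa_a=0$. In all cases $\tn{v-m_av}_a\le\tn v_a$. Let $\mu>0$ be such that, for all $a$,
\begin{equation}\label{eq:P}
\mu\|v\|_a^2\le h^2\tn v_a^2\qquad\text{for all }v\in H_a\text{ with }m_av=0.
\end{equation}
Values of $\mu$ are found in Corollary~\ref{co:const}. The \emph{local residuals}, the \emph{indicators} and the \emph{estimator} are
\begin{equation}\label{eq:eta}
R_a(v)=R\bigl(\psi_a(v-m_av)\bigr),\qquad
\eta_a=\sup_{v\in H_a,\ \tn v_a\le1}R_a(v),\qquad
\eta^2=\sum_a\eta_a^2 .
\end{equation}
The supremum does not change if we add the condition $m_av=0$.

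The next lemma replaces the counting of overlapping patches. At each point, the values $\psi_a(x)$ form a product probability distribution on the vertices of the element, and its logarithmic derivatives in different directions are orthogonal. We use this fact as in the Cram\'er--Rao inequality.

\begin{lemma}\label{le:glue}
Let $v_a\in H_a$ for every vertex $a$, and let $V=\sum_a\psi_av_a$. Then
\[
\int_\Omega\rho|\nabla V|^2\le\frac94\sum_a\|\nabla v_a\|_a^2+\frac95\Bigl(\frac{34}5+\Lambda\Bigr)\frac{\gamma^2}{h^2}\sum_a\|v_a\|_a^2 .
\]
\end{lemma}

\begin{proof}
We start with a Hardy inequality on $(0,1)$. Let $b=t(1-t)$, so that $|b'|\le1$ and $(bb')'=1-6b$. Let $w\in H^1(0,1)$, and let $\rho$ be a univariate weight with $|\rho'|\le\Lambda\rho$. For $c>0$, integration by parts gives
\[
0\le\int_0^1\rho b\,(w'+cb'w)^2
=\int_0^1\rho b\,w'^2-c\int_0^1\bigl(\rho(1-6b)+\rho'bb'\bigr)w^2+c^2\int_0^1\rho b\,b'^2w^2 .
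\]
The choice $c=4/5$ yields
\begin{equation}\label{eq:hardy}
\int_0^1\rho w^2\le\frac54\int_0^1\rho b\,w'^2+\Bigl(\frac{34}5+\Lambda\Bigr)\int_0^1\rho b\,w^2 .
\end{equation}

Now fix an element $K$ with edge lengths $h_s$ and affine coordinates $t_s\in(0,1)$, and label its vertices by $a\in\{0,1\}^d$. Then $\psi_a(x)$ is the probability of $a$ when the $a_s$ are independent and equal to $1$ with probability $t_s$. Let $\E$ denote the corresponding expectation, so that $V=\E v_a$. Put
\[
b_s=t_s(1-t_s),\qquad \xi_s=(a_s-t_s)/b_s .
\]
We have $\partial_s\psi_a=h_s^{-1}\xi_s\psi_a$, and this function does not depend on $x_s$. With $g_s=\E[\partial_sv_a]$ and $w_s=\E[\xi_sv_a]\in H^1(K)$, it follows that
\[
\partial_sV=g_s+h_s^{-1}w_s,\qquad \partial_sw_s=\E[\xi_s\partial_sv_a].
\]
The random variables $1,\sqrt{b_1}\,\xi_1,\dots,\sqrt{b_d}\,\xi_d$ are orthonormal. Bessel's inequality therefore gives, almost everywhere in $K$,
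\begin{equation}\label{eq:bessel}
g_s^2+b_s(\partial_sw_s)^2\le\E[(\partial_sv_a)^2],\qquad \sum_{s=1}^db_sw_s^2\le\E[v_a^2].
\end{equation}
We use $(g+y)^2\le\frac94g^2+\frac95y^2$ and apply \eqref{eq:hardy} to $w_s$ along the lines in direction $s$. This gives
\[
\int_K\rho(\partial_sV)^2\le\frac94\int_K\rho\bigl(g_s^2+b_s(\partial_sw_s)^2\bigr)
+\frac95\Bigl(\frac{34}5+\Lambda\Bigr)\frac{\gamma^2}{h^2}\int_K\rho\,b_sw_s^2 .
\]
It remains to sum over $s$, insert \eqref{eq:bessel}, and sum over $K$.
\end{proof}

\begin{theorem}\label{th:main}
Let $u_h\in H^1_0(\Omega)$ be arbitrary, assume \eqref{eq:K} and \eqref{eq:P}, and put
\[
C_*^2=\frac94+M+\frac{(12.24+1.8\,\Lambda)\gamma^2+M}{\mu}.
\]
For every set $\cM$ of vertices, with $\omega(\cM)=\bigcup_{a\in\cM}\omega_a$,
\begin{equation}\label{eq:eff}
\sum_{a\in\cM}\eta_a^2\le C_*^2\,\tn{u-u_h}_{\omega(\cM)}^2 .
\end{equation}
Moreover,
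\begin{equation}\label{eq:rel}
\tn{u-u_h}^2\le(\eta+C_*\varepsilon)^2+\varepsilon^2 .
\end{equation}
In particular, $\tn{u-u_h}\le\eta\le C_*\tn{u-u_h}$ if $\varepsilon=0$.
\end{theorem}

\begin{proof}
Take $v_a\in H_a$ with $m_av_a=0$ for $a\in\cM$, and let $V=\sum_{a\in\cM}\psi_av_a$. Jensen's inequality gives $\int_\Omega\rho\kappa^2V^2\le\sum_{a\in\cM}\|\kappa v_a\|_a^2$. Together with Lemma~\ref{le:glue}, \eqref{eq:K} and \eqref{eq:P}, this yields $\tn V^2\le C_*^2\sum_{a\in\cM}\tn{v_a}_a^2$. Since $V\in H^1_0(\Omega)$ is supported in $\omega(\cM)$,
\[
\sum_{a\in\cM}R_a(v_a)=R(V)\le C_*\tn{u-u_h}_{\omega(\cM)}\Bigl(\sum_{a\in\cM}\tn{v_a}_a^2\Bigr)^{1/2}.
\]
Taking the supremum over the $v_a$ proves \eqref{eq:eff}.

If $\varepsilon=0$, then every $v\in H^1_0(\Omega)$ satisfies
\[
R(v)=\sum_aR_a(v)\le\eta\Bigl(\sum_a\tn v_a^2\Bigr)^{1/2}\le\eta\,\tn v,
\]
because $\sum_a\psi_a=1$ and $\kappa_a\le\kappa$. Hence $\tn{u-u_h}\le\eta$.

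In general, regard $\eta=\eta(e)$ as a seminorm of the error $e=u-u_h$. By \eqref{eq:eff}, this seminorm is bounded by $C_*\tn\cdot$. Let $w$ be the energy projection of $e$ onto $V_1$. Then $\tn w=\varepsilon$, and the algebraic term of $u_h+w$ vanishes. Thus $\tn{e-w}\le\eta(e-w)\le\eta(e)+C_*\varepsilon$, and Pythagoras' theorem gives \eqref{eq:rel}.
\end{proof}

\begin{corollary}\label{co:const}
Assume \eqref{eq:K}, and let $j_0=2.4048\ldots$ be the first positive zero of the Bessel function of order zero.
\begin{enumerate}
\item[(a)] If $\rho=1$ and each $\kappa_a$ is constant, then \eqref{eq:P} holds with $\mu=j_0^2$. If also $\kappa_a=\kappa$ and $\gamma=1$, then $C_*<2.09$.
\item[(b)] If $h^2\nabla^2\log\rho\le\frac12I$ and each $\kappa_a^2$ is a polynomial of total degree at most $m$, then \eqref{eq:P} holds with $\mu$ depending only on $m$ and $\Lambda$. Hence $C_*$ depends only on $m$, $\Lambda$, $\gamma$ and $M$.
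\end{enumerate}
\end{corollary}

\begin{proof}
The first Dirichlet eigenvalue of the unit disc is $j_0^2$. Therefore
\begin{equation}\label{eq:disc}
j_0^2\int_0^1t\,v^2\le\int_0^1t\,v'^2\qquad\text{if }v(1)=0 .
\end{equation}
For a boundary vertex $a$, apply \eqref{eq:disc} along the segments normal to a face of $\partial\omega_a$ that contains $a$. Along such a segment $\rho$ varies by a factor of at most $e^\Lambda$, so \eqref{eq:P} holds with $j_0^2e^{-\Lambda}$.

Now let $a$ be interior, and let $\E$ and $\Var$ refer to the probability density proportional to $\psi_a\rho$.

(a) If $d=1$, apply \eqref{eq:disc} to $v-v(a)$ on both sides of $a$ to get $j_0^2\Var v\le h^2\E|\nabla v|^2$. The variance is subadditive for product measures, so the same inequality holds for every $d$. Since $m_av=\E v$, this is \eqref{eq:P}. Finally, $9/4+12.24/j_0^2<4.367<2.09^2$.

(b) The Brascamp--Lieb inequality \cite{BL} states that $\Var v\le\alpha^{-1}\E|\nabla v|^2$ for a probability density $e^{-U}$ on a convex domain, provided that $U-\alpha|x|^2/2$ is convex. The function $-\log\psi_a^{(s)}$ has second derivative at least $h^{-2}$ on both intervals and a convex kink between them. Hence $\alpha=1/(2h^2)$ is allowed.

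In particular, the density is log-concave. For such densities, polynomials $P$ of degree at most $m$ satisfy $\E P^2\le\beta_m(\E|P|)^2$, where $\beta_m$ depends only on $m$ \cite{CW}. If $\kappa_a\ne0$ and $m_av=0$, then
\[
(\E\kappa_a^2)^2(\E v)^2=\operatorname{Cov}(\kappa_a^2,v)^2\le(\beta_m-1)(\E\kappa_a^2)^2\Var v .
\]
Thus $\E v^2\le\beta_m\Var v\le2\beta_mh^2\E|\nabla v|^2$. If $\kappa_a=0$, the same bound follows from $\E v=0$.
\end{proof}

With $\kappa_a=\kappa$, part (b) covers the Henon--Heiles example of \cite{DV}, and also potentials that couple all the variables. It further covers weights such as $\rho=\exp(-\sum_kW(x_k,x_{k+1}))$ with a fixed smooth $W$, as soon as $h$ is below a threshold independent of $d$.

\section{Local flux reconstruction}\label{se:flux}

We call a vector field $\bsig_a$ and a function $z_a$ an \emph{admissible pair} if
\begin{equation}\label{eq:adm}
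R_a(v)=(\bsig_a,\nabla v)_a+(z_a,\kappa_av)_a\qquad\text{for all }v\in H_a .
\end{equation}
By the Riesz representation theorem, $\eta_a^2$ is the minimum of $\|\bsig_a\|_a^2+\|z_a\|_a^2$ over all admissible pairs. Given admissible pairs, we set
\[
\btau=\nabla u_h+\sum_a\psi_a\bsig_a,\qquad z=\sum_a\psi_a\frac{\kappa_a}{\kappa}z_a,
\]
with $z=0$ where $\kappa=0$. If $\varepsilon=0$, then summing \eqref{eq:adm} over $a$ gives $\ddiv(\rho\btau)+\rho r=\rho\kappa z$. By Jensen's inequality, every union $D$ of closed elements satisfies
\begin{equation}\label{eq:jensen}
\int_D\rho\bigl(|\btau-\nabla u_h|^2+z^2\bigr)\le\sum_{a\in D}\bigl(\|\bsig_a\|_a^2+\|z_a\|_a^2\bigr).
\end{equation}
The left-hand side is the complementary functional that defines the element indicators in \cite{DV}. For the minimizing pairs, these indicators thus inherit the local efficiency \eqref{eq:eff}.

For the Poisson equation and $\varepsilon=0$, the minimizing field $\btau_a=\psi_a(\nabla u_h+\bsig_a)$ satisfies the familiar constraint $-\ddiv\btau_a=\psi_af-\nabla\psi_a\cdot\nabla u_h$. It minimizes $\int\psi_a^{-1}|\btau_a-\psi_a\nabla u_h|^2$, and the factor $\psi_a^{-1}$ is what distinguishes it from the usual equilibration.

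\subsection{Discrete local problems}

In the rest of this section and in Section~\ref{se:tt} we assume:
\begin{equation}\label{eq:A}
\begin{gathered}
\rho=1,\qquad\text{each }\kappa_a\text{ is constant},\qquad q\ge2p\ge2,\\
u_h\text{ and }r\text{ have degree at most }p\text{ in each variable on each element.}
\end{gathered}
\end{equation}
A general $r$ can be replaced by its elementwise $L^2$ projection $\Pi_pr$. This changes $u$ by at most $h\pi^{-1}\|r-\Pi_pr\|_{L^2(\Omega)}$ in the energy norm. From now on, $C$ denotes constants that depend only on $\gamma$.

Fix a vertex $a$. Its patch in direction $s$ consists of two intervals (an \emph{interior direction}) or of one interval (a \emph{boundary direction}). Let $\cP_m$ be the space of possibly discontinuous piecewise polynomials of degree at most $m$ on this univariate patch. In tensor powers, each factor refers to its own direction. We define $\eta_{a,q}^2$ as the minimum of $\|\bsig_a\|_a^2+\|z_a\|_a^2$ over the admissible pairs with
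\begin{equation}\label{eq:spaces}
z_a\in\cP_{q-1}^{\otimes d},\qquad \sigma_{a,s}\in\psi_a^{(s)}\,\cP_{q-1}^{\otimes d},\quad s=1,\dots,d .
\end{equation}
Theorem~\ref{th:rt} shows that such pairs exist. The component $\tau_s$ then has degree at most $q+1$ in $x_s$ and at most $q$ in the other variables. So, for $\varepsilon=0$, the flux $\btau$ lies in the Raviart--Thomas space $\RT_q$.

Elementwise integration by parts gives
\begin{equation}\label{eq:strong}
R_a(v)=(g,v)_a+\sum_s\langle J_s,v\rangle_s,\qquad
\langle J,v\rangle_s=\int_{\omega_a\cap\{x_s=a_s\}}\psi_aJv .
\end{equation}
Here $g\in\cP_p^{\otimes d}$ equals $r+\Delta u_h$ on each element, minus the constant $R(\psi_a)/\int\psi_a$ if $a$ is interior. The function $J_s\in\cP_p^{\otimes(d-1)}$ is the jump of $\partial_su_h$ across $x_s=a_s$, right value minus left value. In boundary directions $J_s=0$.

\subsection{Two univariate operators}

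We shall compare $\eta_{a,q}$ with $\eta_a$ by means of a tensor product of univariate operators. The $L^2$ norms of the factors must be $1+\mathcal O(1/d)$, since they are multiplied $d$ times.

We scale to $h=1$, fix a direction and drop the index $s$. Thus $a$ is a point and $\psi$ is a univariate hat function. In this subsection, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\psi\,dx)$, and derivatives are taken piecewise. Let $X$ be the space $H^1$ on the patch, with the condition $v(a)=0$ in a boundary direction. Let $P$ be the orthogonal projector onto $\psi\cP_{q-1}$.

On each interval we use the coordinate $t=\psi(x)\in(0,1)$. Polynomials $y$ of degree at most $m$, $m\ge1$, satisfy the Markov and Nikolskii inequalities
\begin{equation}\label{eq:inv}
\|y'\|\le Cm^2\|y\|,\qquad \max_{[1/2,1]}|y|\le4m\|y\|
\end{equation}
in the norm of $L^2((0,1),t\,dt)$. For the first see \cite{MT}. The second follows from the Legendre expansion on $[1/2,1]$.

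The first operator is a de la Vall\'ee Poussin mean.

\begin{lemma}\label{le:Y}
There is a self-adjoint operator $Y$ with $\|Y\|\le1$ and range in $\cP_{q-1}$ that equals the identity on $\cP_p$ and satisfies
\[
\|(Yv)'\|+q\,|(Yv)(a\pm)-v(a)|\le C\|Pv'\|\qquad\text{for all }v\in X .
\]
\end{lemma}

\begin{proof}
We define $Y$ on each interval separately and work in the coordinate $t$. The orthonormal polynomials $\varphi_k$ for the weight $t$ satisfy $-(t^2(1-t)\varphi_k')'=k(k+2)\,t\varphi_k$. Integration by parts gives
\begin{equation}\label{eq:mom}
(v,\varphi_k)=\frac{(v',t(1-t)\varphi_k')}{k(k+2)}\quad(k\ge1),\qquad v(1)=2(v,1)+(v',t).
\end{equation}
Put $Y\varphi_k=c_k\varphi_k$ with $c_k=\min\{1,\max\{0,2-2k/q\}\}$. Only the estimate needs a proof.

By \eqref{eq:mom} and $\varphi_0=\sqrt2$, both $(Yv)'$ and $(Yv-v)(1)$ depend only on $y=Pv'$. So we may assume that $v=Ay$, where $Ay$ is the primitive of $y$ with $(Ay,1)=0$.

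Let $A_{kl}=(A\varphi_l,\varphi_k)$. Comparing degrees and using \eqref{eq:mom}, we see that $A_{kl}=0$ if $k=0$ or $|k-l|>1$. Also $|A_{kl}|\le1/(2k)$, because
\[
\|t(1-t)\varphi_k'\|^2\le\frac14\int_0^1t^2(1-t)\varphi_k'^2=\frac{k(k+2)}4 .
\]
The commutator $Z=YA-AY$ has the entries $(c_k-c_l)A_{kl}$. They vanish unless $|k-l|=1$, $1\le k\le q$ and $k+1>q/2$, so they are bounded by $4/q^2$. Hence $\|Z\|\le8/q^2$, and $Zy$ has degree at most $q$. Now
\[
(Yv)'=Yy+(Zy)',\qquad (Yv-v)(1)=(Yy-y,t)+(Zy)(1)=(Zy)(1),
\]
where we used $Yt=t$. The estimate follows from \eqref{eq:inv}.
\end{proof}

The second operator closes the jump at $a$ within a layer of width $\delta$, where
\begin{equation}\label{eq:delta}
\delta^{-1}=32dp^2+q^2+\kappa_a .
\end{equation}
We write $[v]$ for the jump of $v$ at $a$, and $[v]=v(a)$ in a boundary direction.

\begin{lemma}\label{le:F}
There is a linear map $F:\cP_{q-1}\to X$ with $\|F\|^{2d}\le2$ such that
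\[
Fv-v\perp\cP_p,\qquad \|(Fv)'\|\le C\bigl(\|v'\|+\delta^{-1/2}|[v]|\bigr).
\]
In an interior direction, $(Fv)(a)$ is a convex combination of $v(a-)$ and $v(a+)$, and there is $\beta\in X$ with
\[
\beta(a)=1,\qquad\beta\perp\cP_p+F\cP_p,\qquad\|\beta\|^2\le C\delta,\qquad\|\beta'\|^2\le C\delta^{-1}.
\]
\end{lemma}

\begin{proof}
In an interior direction, call a function \emph{even} if it is the same function of $t$ on both intervals, and \emph{odd} if it is orthogonal to all even functions. Let $h_\pm$ be the lengths of the intervals and $v_\pm(t)$ the restrictions of $v$. The orthogonal projector $O$ onto the odd functions is
\[
(Ov)_\pm=\pm\frac{h_\mp}{h_-+h_+}(v_+-v_-).
\]
In a boundary direction put $O=I$. Define
\[
\chi=\max\{0,1-(1-t)/\delta\},\qquad N=\chi O,\qquad B=I-N .
\]
The operator $N$ is self-adjoint with $0\le N\le I$, and $B$ maps $\cP_{q-1}$ into $X$. Write $\|v\|_N^2=(Nv,v)$ and $\|v\|_B^2=(Bv,v)$. With $\vartheta=1/(2d)$, the inequality \eqref{eq:inv} gives
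\begin{equation}\label{eq:Nsmall}
\|y\|_N^2\le16p^2\delta\|y\|^2\le\vartheta\|y\|^2\qquad\text{for }y\in\cP_p .
\end{equation}
Hence there is a unique $y\in\cP_p$ with $By-Nv\perp\cP_p$. We set $Fv=B(v+y)$, so that $Fv-v=By-Nv\perp\cP_p$.

From $\|y\|_B^2=(Nv,y)\le\|v\|_N\|y\|_N$ and \eqref{eq:Nsmall} we get $\|y\|_B^2\le\frac{\vartheta}{1-\vartheta}\|v\|_N^2$. Since $B^2\le B$ and $\|v\|_B^2+\|v\|_N^2=\|v\|^2$, the Cauchy--Schwarz inequality gives
\[
\|Fv\|\le\|v\|_B+\|y\|_B\le(1-\vartheta)^{-1/2}\|v\| .
\]
As $(1-\vartheta)^d\ge1/2$, this proves $\|F\|^{2d}\le2$.

Let $S=\|v'\|+\delta^{-1/2}|[v]|$. On the support of $\chi$ we have $|Ov|\le C\delta^{1/2}S$. Therefore $\|(Bv)'\|\le CS$ and $\|y\|\le C\|v\|_N\le C\delta S$. By \eqref{eq:inv}, $\|(By)'\|\le C(p^2+\delta^{-1})\|y\|\le CS$. This proves the bound on $(Fv)'$.

In an interior direction, testing the equation for $y$ with even polynomials shows that $y$ is odd. Hence $Fv-v$ is odd. Since $Fv$ is continuous, $(Fv)(a)$ is the value at $a$ of the even part of $v$, which is a convex combination of $v(a\pm)$.

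Finally, let $\Pi$ be the orthogonal projector onto $\cP_p$. The function $\chi-\Pi\chi$ is even and orthogonal to $\cP_p$, and so it is also orthogonal to $F\cP_p$. By \eqref{eq:inv}, $|(\Pi\chi)(a)|\le4p\sqrt{\delta/3}<1/2$. Thus $\beta=(\chi-\Pi\chi)/(1-(\Pi\chi)(a))$ has the required properties, again by \eqref{eq:inv}.
\end{proof}

\subsection{Stability of the discrete local problems}

\begin{theorem}\label{th:rt}
Under assumption \eqref{eq:A}, admissible pairs of the form \eqref{eq:spaces} exist for every vertex $a$, and
\[
\eta_a\le\eta_{a,q}\le C\Bigl(1+\frac{p\sqrt d+\sqrt{\kappa_ah}}{q}\Bigr)\eta_a ,
\]
where $C$ depends only on $\gamma$.
\end{theorem}

\begin{proof}
The first inequality is clear. For the second we scale to $h=1$, which replaces $\kappa_a$ by $\kappa_ah$. Let $P_0$ and $P_s$ be the orthogonal projectors, with respect to $(\cdot,\cdot)_a$, onto the spaces for $z_a$ and $\sigma_{a,s}$ in \eqref{eq:spaces}. Put
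\[
|v|_q^2=\sum_s\|P_s\partial_sv\|_a^2+\kappa_a^2\|P_0v\|_a^2 .
\]
By the Riesz representation theorem and \eqref{eq:delta}, it suffices to prove
\begin{equation}\label{eq:goal}
|R_a(v)|\le Cq^{-1}\delta^{-1/2}\,\eta_a\,|v|_q\qquad\text{for all }v\in H_a .
\end{equation}

We first bound the jumps, using thin face bubbles in the spirit of \cite{Ve}. Let $\|J_s\|^2=\langle J_s,J_s\rangle_s$ and $\mathcal J^2=\sum_s\|J_s\|^2$. For each interior direction $s$ put
\[
w_s=\beta(x_s)\,F^{\otimes(d-1)}J_s\in H_a .
\]
Since $\beta\perp\cP_p$ and $F$ preserves the moments against $\cP_p$, formula \eqref{eq:strong} gives $R_a(w_s)=\|J_s\|^2$.

For $s\ne l$, the functions $w_s$ and $w_l$ are orthogonal both in the variable $x_s$ and in the variable $x_l$, because $\beta\perp F\cP_p$. A partial derivative affects at most one of these two variables. Hence the $w_s$ are orthogonal with respect to $\tn\cdot_a$. For $y\in\cP_p$, Lemma~\ref{le:F} and \eqref{eq:inv} give $\|(Fy)'\|^2\le Cp^2\delta^{-1}\|y\|^2$. Consequently,
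\[
\tn{w_s}_a^2\le C\bigl(\delta^{-1}+dp^2+\kappa_a^2\delta\bigr)\|J_s\|^2\le C\delta^{-1}\|J_s\|^2 .
\]
Testing $R_a$ with $\sum_sw_s$, we obtain
\begin{equation}\label{eq:jumps}
\mathcal J\le C\delta^{-1/2}\eta_a .
\end{equation}

Next let $G=FY$. This operator annihilates $\cP_{q-1}^\perp$, preserves the moments against $\cP_p$, and satisfies $\|G\|^{2d}\le2$. For $v\in X$, the two lemmas and $\delta\le q^{-2}$ give
\begin{equation}\label{eq:G}
\|(Gv)'\|\le Cq^{-1}\delta^{-1/2}\|Pv'\|,\qquad |(Gv-v)(a)|\le Cq^{-1}\|Pv'\| .
\end{equation}
For $v\in H_a$ put $\tilde v=G^{\otimes d}v\in H_a$. Let $v_s$ be the projection of $v$ onto $\cP_{q-1}$ in all variables except $x_s$, and let $G_s$ denote $G$ acting in $x_s$ alone. Applying $P$ to $\partial_sv_s$ in the variable $x_s$ gives $P_s\partial_sv$. The first estimate in \eqref{eq:G} therefore yields
\[
\|\partial_s\tilde v\|_a\le\sqrt2\,\|\partial_sG_sv_s\|_a\le Cq^{-1}\delta^{-1/2}\|P_s\partial_sv\|_a .
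\]
Also $\|\tilde v\|_a\le\sqrt2\|P_0v\|_a$. Hence
\[
|R_a(\tilde v)|\le\eta_a\tn{\tilde v}_a\le Cq^{-1}\delta^{-1/2}\eta_a|v|_q .
\]
By \eqref{eq:strong}, the preservation of moments, and the second estimate in \eqref{eq:G},
\[
|R_a(v-\tilde v)|=\Bigl|\sum_s\langle J_s,v_s-G_sv_s\rangle_s\Bigr|\le Cq^{-1}\mathcal J\,|v|_q .
\]
The last two bounds and \eqref{eq:jumps} prove \eqref{eq:goal}.
\end{proof}

Some dependence on $\kappa_ah$ is to be expected at fixed degree. Smears and Vohral\'ik \cite{SV} showed that piecewise polynomial fluxes are not robust for large $\kappa h$ without additional cut-off factors.

\section{Low-rank evaluation of the error estimator}\label{se:tt}

There are up to $(n+1)^d$ local problems, and each has exponentially many unknowns. Together, however, they form a single Kronecker sum. Recall that a function has TT ranks at most $\nu$ if it is a product $U_1(x_1)\cdots U_d(x_d)$ of matrix-valued \emph{TT blocks} of size at most $\nu\times\nu$. We count operations in exact arithmetic.

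\begin{theorem}\label{th:tt}
Assume \eqref{eq:A}, with the same constant $\kappa_a=\underline\kappa$ for all $a$. Let $u_h$ and $r$ be given by piecewise polynomial TT blocks of degree at most $p$ and ranks at most $\nu$. Then there are numbers $\tilde\eta_a$ with $\eta_{a,q}\le\tilde\eta_a\le\sqrt2\,\eta_{a,q}$ such that $\tilde\eta^2=\sum_a\tilde\eta_a^2$ can be computed in
\[
\mathcal O\bigl(d\,n\,p\,(p+\nu)\,\nu^2\log(dq)\bigr)
\]
operations. The same cost covers the partial sums of $\tilde\eta_a^2$ over all grid hyperplanes $\{x_s=\mathrm{const}\}$. The count excludes a precomputation independent of $u_h$ and $f$, which involves only matrices of order at most $2q$ for each distinct univariate patch.
\end{theorem}

\begin{proof}
On a univariate patch, $D\sigma=-\psi^{-1}(\psi\sigma)'$ maps $\psi\cP_{q-1}$ bijectively onto $\cP_{q-1}$. For $v\in X$,
\begin{equation}\label{eq:green}
(\sigma,v')=(D\sigma,v)+\bigl(\sigma(a-)-\sigma(a+)\bigr)v(a),
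\end{equation}
where the last term is absent in a boundary direction. Let $\Sigma$ be the subspace of continuous functions in $\psi\cP_{q-1}$, and put $L=D|_\Sigma(D|_\Sigma)^*$. By \eqref{eq:green}, the kernel of $L$ consists of the constants in an interior direction and is trivial in a boundary direction.

Integrating $(\psi\sigma)'$ from the end where $\psi=0$ gives $\|\sigma\|\le\frac h2\|D\sigma\|$. The Markov and Schur inequalities \cite{MT} give $\|D\sigma\|\le Cq^2h^{-1}\|\sigma\|$. So the nonzero eigenvalues of $L$ lie in $[4h^{-2},Cq^4h^{-2}]$.

In an interior direction, let $\zeta\in\psi\cP_{q-1}$ be orthogonal to $\Sigma$ with $\zeta(a-)-\zeta(a+)=1$. In a boundary direction let $\zeta=0$. By \eqref{eq:strong} and \eqref{eq:green}, a pair \eqref{eq:spaces} is admissible exactly when $\sigma_{a,s}=\zeta(x_s)J_s+\sigma_s^c$, where $\sigma_s^c$ lies in $\Sigma$ with respect to $x_s$, and
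\[
\sum_sD_s\sigma_s^c+\underline\kappa z_a=\tilde g_a:=g-\sum_s(D\zeta)(x_s)J_s .
\]
For an interior vertex, $(\tilde g_a,1)_a=R_a(1)=0$. Hence, for every vertex, $\tilde g_a$ lies in the spectral subspace of $A_a=\sum_sL_s+\underline\kappa^2$ that belongs to
\[
[\lambda_0,\lambda_1]=[4h^{-2}+\underline\kappa^2,\ Cdq^4h^{-2}+\underline\kappa^2].
\]
With the inverse taken on this subspace, the solution of least norm gives
\begin{equation}\label{eq:formula}
\eta_{a,q}^2=\sum_s\|\zeta J_s\|_a^2+(\tilde g_a,A_a^{-1}\tilde g_a)_a .
\end{equation}

We replace $A_a^{-1}$ by a one-sided exponential sum, cf.\ \cite{Gr}. Let $t_0=0$ and $t_l=(5/4)^{l-1}/(4\lambda_1)$ for $l\ge1$. Let $\ell=\mathcal O(\log(dq))$ be the first index with $t_\ell\ge4/\lambda_0$. Put $\alpha_l=t_{l+1}-t_l$ for $l<\ell$ and $\alpha_\ell=1/\lambda_0$. Then
\begin{equation}\label{eq:expsum}
\frac1\lambda\le\sum_{l=0}^\ell\alpha_le^{-t_l\lambda}\le\frac2\lambda\qquad\text{for }\lambda\in[\lambda_0,\lambda_1].
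\end{equation}
Indeed, the sum dominates $\int_0^\infty e^{-t\lambda}dt$ interval by interval. Its first and last terms are each at most $1/(4\lambda)$, and every other term is at most $\frac54\int_{4t_l/5}^{t_l}e^{-t\lambda}dt$. We define $\tilde\eta_a$ by inserting this sum into \eqref{eq:formula}.

Finally, collect all $\tilde g_a$ into one tensor. Its $s$-th mode space is the direct sum of the spaces $\cP_{q-1}$ over the nodes of the $s$-th grid. We use three univariate maps:
\begin{itemize}
\item $T$ restricts a function to all univariate patches;
\item $W$ maps $w$ to $w''-[w']D\zeta$ on each patch;
\item $Q$ projects onto the constants at interior nodes and is zero at the two end nodes.
\end{itemize}
Then
\[
(\tilde g_a)_a=(I-Q^{\otimes d})\Bigl(T^{\otimes d}r+\sum_{s=1}^d\bigl(T^{\otimes(s-1)}\otimes W\otimes T^{\otimes(d-s)}\bigr)u_h\Bigr).
\]
The sum over $s$ is an operator of TT rank two, so this tensor has TT ranks at most $6\nu$. At each node, the entries of its TT blocks lie in $\cP_p+\operatorname{span}\{D\zeta\}$, which has dimension at most $2p+3$. We precompute $\zeta$ and the bilinear forms of $e^{-t_lL}$ on this space.

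The operator $\bigoplus_ae^{-t_lA_a}$ is a Kronecker product of block diagonal matrices. Its quadratic form is therefore evaluated in one sweep over the TT blocks \cite{Os}, with $\mathcal O(dn(p\nu^3+p^2\nu^2))$ operations. The sum over $a$ of the first term in \eqref{eq:formula} is a quadratic form in $u_h$ of TT rank two, and it costs no more. If we store the partial contractions from the left and from the right, then fixing the node in mode $s$ gives the sum over the corresponding hyperplane.
\end{proof}

For constant $\kappa=\underline\kappa$, the algebraic term is computable by the known method of \cite{Gr}. The vector of the values $R(\psi_a)$ has TT ranks at most $3\nu$. In the product basis of the univariate discrete eigenfunctions, the Galerkin matrix on $V_1$ is a diagonal Kronecker sum with condition number at most $Cn^2$. So \eqref{eq:expsum} yields $\tilde\varepsilon$ with $\varepsilon\le\tilde\varepsilon\le\sqrt2\,\varepsilon$. Given the eigenfunctions, this takes $\mathcal O(dn\nu^2(n+p+\nu\log n))$ operations. Combining this with Theorems~\ref{th:main}, \ref{th:rt} and~\ref{th:tt} and Corollary~\ref{co:const}(a), we obtain a statement that needs no Galerkin orthogonality.

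\begin{corollary}\label{co:all}
In the setting of Theorem~\ref{th:tt}, let $\kappa=\underline\kappa$ and $q\ge\max\{2p,\,p\sqrt d+\sqrt{\kappa h}\}$. Then
\[
\tn{u-u_h}\le\bigl((\tilde\eta+C_*\tilde\varepsilon)^2+\tilde\varepsilon^2\bigr)^{1/2}\le C\,\tn{u-u_h},
\]
where $C$ depends only on $\gamma$.
\end{corollary}

\section{Examples}\label{se:ex}

Both examples concern the Poisson equation, $\rho=1$ and $\kappa=0$, and its exact Galerkin solution $u_h\in V_1$. In this section, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to unweighted $L^2$ spaces.

\subsection{Raviart--Thomas fluxes of low degree}

Let $C_{\rm P}=1/(\pi\sqrt d)$ be the Poincar\'e constant of $H^1_0((0,1)^d)$. For piecewise constant $f$, the bound of \cite[Theorem~2.1]{DV} is at least the left-hand side of \eqref{eq:sqrt} below, for every value of its shift parameter. For an equilibrated flux, that left-hand side is the usual bound $\|\btau-\nabla u_h\|$.

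\begin{theorem}\label{th:sqrt}
Let $\Omega=(0,1)^d$ carry a uniform mesh of cubes, and let $f=\pm1$ on the elements in a checkerboard pattern. Then every $\btau\in\RT_q$, $q\ge0$, satisfies
\begin{equation}\label{eq:sqrt}
\|\btau-\nabla u_h\|+C_{\rm P}\|f+\ddiv\btau\|\ge\frac{\sqrt d}{3(q+2)}\,\|\nabla(u-u_h)\| .
\end{equation}
\end{theorem}

\begin{proof}
Since $f\perp V_1$, we have $u_h=0$. By odd reflection, $u$ vanishes on the boundary of every element. Let $\delta_s(x)$ be the distance from $x_s$ to the nearest node. The univariate Hardy inequality gives $\|u/\delta_s\|\le2\|\partial_su\|$, and so $\|u/\min_s\delta_s\|\le2\|\nabla u\|$. The functions $2\delta_s/h$ are independent and uniformly distributed in $(0,1)$. Hence $\|\nabla u\|^2=(f,u)$ implies
\[
\|\nabla u\|\le2\,\|\min_s\delta_s\|=h\Bigl(\frac{2}{(d+1)(d+2)}\Bigr)^{1/2}\le\frac{\sqrt2\,h}{d}.
\]
A polynomial $w$ of degree $q+1$ satisfies $|w(1)-w(0)|\le2(q+2)\|w\|_{L^2(0,1)}$. Applied on each element and in each direction, this gives $|(f,\ddiv\btau)|\le\Gamma\|\btau\|$ with $\Gamma=2(q+2)\sqrt d/h$. As $\Gamma C_{\rm P}\ge1$,
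\[
1=(f,f+\ddiv\btau)-(f,\ddiv\btau)\le\Gamma\bigl(C_{\rm P}\|f+\ddiv\btau\|+\|\btau\|\bigr).
\]
The two displayed estimates prove \eqref{eq:sqrt}.
\end{proof}

Theorems~\ref{th:main} and~\ref{th:rt}, together with \eqref{eq:jensen}, give the matching upper bound. Thus, for these meshes, piecewise multilinear $f$ and $q\ge2$, the worst-case index of effectivity of the best flux in $\RT_q$ has the exact order $1+\sqrt d/q$. The local flux of Section~\ref{se:flux} attains this order.

\subsection{Unweighted patchwise equilibration}

The usual reconstruction \cite{BS,BPS,EV} is $\btau^{\rm std}=\sum_a\btau_a$. Here $\btau_a\in\RT_q(\omega_a)$ minimizes $\|\btau_a-\psi_a\nabla u_h\|$ subject to
\[
-\ddiv\btau_a=\Pi_q(\psi_af)-\nabla\psi_a\cdot\nabla u_h
\]
and to a zero normal trace on $\partial\omega_a$. For boundary vertices the trace condition is relaxed on $\partial\Omega$, but these patches carry no data in our example.

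\begin{theorem}\label{th:exp}
Fix $q\ge1$ and two lengths $h_1\ne h_2$. Let the interval $I$ consist of $n$ subintervals whose lengths alternate between $h_1$ and $h_2$, where $n$ is even and sufficiently large. Let $\Omega=I^d$ carry the product mesh. There are $c>0$ and $\theta>1$, independent of $d$, with the following property. For every sufficiently large $d$, some product $f\ne0$ of univariate piecewise polynomials of degree at most $q$ gives
\[
\|\btau^{\rm std}-\nabla u_h\|\ge c\,\theta^d\,\|\nabla(u-u_h)\| .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a formula for the flux.} Denote the subintervals by $K_i=(z_{i-1},z_i)$ and the univariate hat functions by $\psi_i$. On the patch of an interior node $z_i$, let $\Sigma_i$ be the space of continuous functions in $\cP_{q+1}$ that vanish at both ends. Define $\nabla_i:\cP_q\to\Sigma_i$ by $(\nabla_iy,\sigma)=-(y,\sigma')$ for all $\sigma\in\Sigma_i$, and put $L_iy=-(\nabla_iy)'$. The operator $L_i$ is self-adjoint and nonnegative, and its kernel consists of the constants.

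For a piecewise polynomial $g$ of degree at most $q$ that vanishes on $K_1\cup K_n$, let
\[
G_tg=\sum_{i=1}^{n-1}e^{-tL_i}\Pi_q(\psi_ig),\qquad
\Phi_tg=\sum_{i=1}^{n-1}\nabla_ie^{-tL_i}\Pi_q(\psi_ig),
\]
where each term is extended by zero. Then $G_0g=g$, $\frac{d}{dt}G_tg=(\Phi_tg)'$, and $\int G_tg=\int g$.

By counting dimensions, there is such a function $f_1\ne0$ that is orthogonal to all $\psi_i$. Let $f=f_1\otimes\dots\otimes f_d$, where $f_2,\dots,f_d$ are also of degree at most $q$ and vanish on $K_1\cup K_n$. Then $u_h=0$, and $\btau_a=0$ for boundary vertices. For an interior vertex, the mixed patch problem has the Kronecker sum of the $L_i$ as its Schur complement, and its data have mean zero. Writing the inverse as the integral of the semigroup and summing over $a$, we obtain
\begin{equation}\label{eq:std}
\tau_1^{\rm std}=\int_0^\infty\Phi_tf_1\otimes G_tf_2\otimes\dots\otimes G_tf_d\,dt .
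\end{equation}

\emph{Step 2: $G_t$ is not a contraction.} Consider a patch with left and right lengths $h_-\ne h_+$, and let $\varphi(t)=(\nabla_ie^{-tL_i}\psi_i)(z_i)$. We claim that $\varphi'(0)\ne0$.

Call a polynomial of degree at most $q+1$ on $(0,1)$ a \emph{bubble} if it vanishes at both ends. Let $\beta$ be the polynomial of degree at most $q+1$ that is orthogonal to all bubbles and has $\beta(0)=0$ and $\beta(1)=1$. If $y=y_\pm\circ\psi_i$ on the two intervals, then testing with $\beta\circ\psi_i$ gives
\begin{equation}\label{eq:node}
(\nabla_iy)(z_i)=-\|\beta\circ\psi_i\|^{-2}\int_0^1(y_--y_+)\beta' .
\end{equation}
This vanishes for $y=\psi_i$. Hence $\nabla_i\psi_i$ is the projection of $\psi_i'$ onto the bubbles of the two intervals.

The projection of $1$ onto the bubbles is $1-\bar\beta$, where $\bar\beta=\beta+\beta(1-\cdot)$. It is nonzero because $q\ge1$, so $\bar\beta$ is not constant. It follows that $L_i\psi_i=h_\pm^{-2}\,\bar\beta'\circ\psi_i$. By symmetry, $\int_0^1\bar\beta'\beta'=\frac12\int_0^1\bar\beta'^2>0$. Now \eqref{eq:node} with $y=L_i\psi_i$ proves the claim.

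Let $g_*$ be the indicator function of $K_2\cup\dots\cup K_{n-1}$. Consecutive patches are mirror images of each other. Therefore $(\Phi_tg_*)(z_i)=\pm\varphi(t)$ with alternating signs for $2\le i\le n-2$. Choose $t_*>0$ with $\alpha=2\int_0^{t_*}\varphi\ne0$. Then $\int_{K_i}G_{t_*}g_*=|K_i|\pm\alpha$ with alternating signs for $3\le i\le n-2$. By the Cauchy--Schwarz inequality,
\[
\|G_{t_*}g_*\|^2\ge\frac{n-4}2\Bigl(h_1+h_2+\frac{\alpha^2}{h_1}+\frac{\alpha^2}{h_2}\Bigr)>\frac{n-2}2(h_1+h_2)=\|g_*\|^2
\]
for large $n$, since $\alpha$ does not depend on $n$. Normalize $g_*$ to unit norm, and put $\phi_*=G_{t_*}g_*/\|G_{t_*}g_*\|$. Then $\lambda(t)=(G_tg_*,\phi_*)$ exceeds some $\theta>1$ in a neighbourhood of $t_*$.

\emph{Step 3: excluding cancellation in \eqref{eq:std}.} The derivative of $\int_0^\infty\Phi_tf_1\,dt$ is $-f_1\ne0$. So $b(t)=(\Phi_tf_1,\phi_0)$ is not identically zero for some $\phi_0\in L^2(I)$. As a finite sum of decaying exponentials, $b$ changes sign at only finitely many points $t_1,\dots,t_\ell>0$.

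Let $g$ be the polynomial of degree at most $q$ on $K_2$, extended by zero, with $\Pi_q(\psi_2g)=1_{K_2}$. Then $\int g=\int\psi_2g^2>0$. The function
\[
m(t)=(G_tg,1_{K_3})=|K_2|-(e^{-tL_2}1_{K_2},1_{K_2})
\]
is strictly increasing. With $\phi_l=1_{K_3}-m(t_l)/\int g$, we have $(G_tg,\phi_l)=m(t)-m(t_l)$.

Suppose that $k=d-1-\ell$ is even, and take
\[
f=f_1\otimes g^{\otimes\ell}\otimes g_*^{\otimes k},\qquad
\phi=\phi_0\otimes\phi_1\otimes\dots\otimes\phi_\ell\otimes\phi_*^{\otimes k}.
\]
By \eqref{eq:std},
\[
(\tau_1^{\rm std},\phi)=\int_0^\infty b(t)\prod_{l=1}^\ell\bigl(m(t)-m(t_l)\bigr)\,\lambda(t)^k\,dt .
\]
The integrand does not change sign. Restricting the integral to a neighbourhood of $t_*$ gives $|(\tau_1^{\rm std},\phi)|\ge c\,\theta^k$. If $k$ is odd, replace one pair $(g_*,\phi_*)$ by $(g,1)$, which contributes the constant factor $\int g$. In both cases $\|\phi\|$ and $\|f\|$ are bounded independently of $d$, and $\|\nabla u\|\le|I|\,\|f\|/\pi$. This proves the theorem.
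\end{proof}

The proof does not estimate $\theta$, which may be close to one, and it says nothing about uniform meshes.

\section{Conclusions}\label{se:concl}

On quasi-uniform Cartesian meshes, and for the coefficients of Corollary~\ref{co:const}, the discretization error can be localized to vertex patches with constants independent of the dimension. For constant coefficients and piecewise polynomial TT data, the resulting bound is guaranteed, treats the algebraic error separately, and is evaluated at a cost almost linear in $d$. In this setting, it answers the question of \cite{DV} about local flux reconstructions in high dimensions. The two examples explain why the construction departs from the low-dimensional one: the unweighted patch problems can fail exponentially, and the degree of a Raviart--Thomas flux must grow like $\sqrt d$ in the worst case.

Several questions remain. Theorem~\ref{th:main} covers nonseparable weights and potentials, but the fast evaluation is proved only for $\rho=1$ and a constant local reaction coefficient. A variable $\kappa$ then enters through $M$ in \eqref{eq:K}. Strongly graded meshes are not covered, because the constants depend on $\gamma$. Local efficiency is proved for the fluxes constructed here, not for the global minimizer used in \cite{DV}. Finally, we have not studied round-off errors or carried out numerical experiments.

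\end{document}
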